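# Derivative Feedback for TS Fuzzy Models: LMI Conditions without Bounds on the Membership Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mozelli and Campos stabilize continuous-time Takagi-Sugeno (TS) fuzzy models with a control term that is linear in the time derivatives of the membership functions, assuming that all these derivatives are bounded. This note gives conditions that contain theirs and allow any or all of the bounds to be dropped. They form a hierarchy of Linear Matrix Inequalities (LMIs). The hierarchy is feasible if and only if some causal controller achieves uniform exponential stability with a margin, that is, also under small measured variations of the model matrices. The new law is still affine in the derivatives, but it may be nonlinear in the state. For second-order single-input models with nonvanishing input vector, no margin is needed, the law is linear in the state, and stabilizability of the frozen models suffices for arbitrarily fast, absolutely continuous memberships. Examples solved in closed form show that the derivative term can be indispensable.

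## 1. Introduction

TS fuzzy models (Takagi and Sugeno, 1985) describe a nonlinear plant as a convex combination of linear ones. With a quadratic Lyapunov function, the design of a Parallel Distributed Compensator (PDC) reduces to LMIs (Wang et al., 1996), and asymptotically exact relaxations are known (Montagner et al., 2009).

A Fuzzy Lyapunov Function (FLF) is less conservative, because its matrix depends on the memberships (Tanaka et al., 2003). The price is a bound on their rates of change, as in the theory of linear parameter-varying systems (Wu et al., 1996). When the memberships depend on the state, this bound has to be enforced in closed loop, which limits the certified domain of attraction (Lee et al., 2012). Mozelli and Campos (2024) relax the design by feeding back the membership derivatives. Their base and local theorems both retain the rate bounds.

There are ways to avoid such bounds. Line-integral functions do so for special premise structures (Rhee and Won, 2006), and time-averaged memberships do so in general (González et al., 2016). For memberships that may jump, stabilizability is characterized by convex Lyapunov functions (Blanchini, 2000; Blanchini et al., 2007), and an exact LMI hierarchy is available in discrete time (Alves Lima et al., 2025). The gains of these controllers are bounded independently of the rates.

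This paper shows that derivative feedback can do more. During a fast but continuous transition, the input matrix passes through intermediate directions, and a gain proportional to the rate can exploit them. As a result, the dual Lyapunov function has to be convex only along the kernels of $B(h)'$. To our knowledge, this criterion is new. The contributions are:

- a stabilization theorem in which any subset of the rates may be unbounded, and which contains the base theorem of Mozelli and Campos (Theorem 3.1);
- its converse against all causal controllers that stabilize with a margin, and an equivalent LMI hierarchy (Theorem 3.2);
- a special case of fixed size, namely the PDC inequalities with a possibly indefinite matrix (Corollary 3.4);
- an exact frozen-time test, without margin, for two classes of models with $\operatorname{rank}B(h)=n-1$, which include both examples of Mozelli and Campos (Theorem 3.5);
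- local conditions that contain theirs, and a global result when the rate-free conditions hold and the input does not enter $\dot h$ (Theorem 3.6).

In one example the earlier LMIs fail at the rate bound $1/3$, and every controller of bounded gain fails at some finite rate, while Corollary 3.4 stabilizes the model at all rates.

Section 2 fixes the setting and recalls the tools. Section 3 presents the theorems and examples, and Section 4 concludes.

**Notation:** $M'$ is the transpose, $M^+$ the pseudoinverse, and $\mathrm{He}(M)=M+M'$. The vectors $e_k$ form the standard basis, $\mathbf 1$ is the vector of ones, and $\Delta$ is the unit simplex in $\mathbb R^r$. For a function of $(h,\xi)$, the symbols $\nabla$ and $\nabla^2$ refer to $\xi$, and $\partial_v$ is the derivative in $h$ along a vector $v$ with $\mathbf 1'v=0$. A function is smooth on $\Delta$ if it is smooth on a neighborhood of $\Delta$ in its affine hull.

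## 2. Preliminaries

Consider the TS model

$$\dot x=A(h)x+B(h)u,\qquad A(h)=\sum_{i=1}^r h_iA_i,\quad B(h)=\sum_{i=1}^r h_iB_i,\tag{2.1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $h\in\Delta$. Let $\mathcal R_b\subset\{1,\dots,r\}$ index the memberships that have finite rate bounds $\underline\phi_i\le0\le\bar\phi_i$, and put

$$\mathcal D=\{v\in\mathbb R^r:\ \mathbf 1'v=0,\ \ \underline\phi_i\le v_i\le\bar\phi_i\ \text{ for } i\in\mathcal R_b\}.\tag{2.2}$$

A signal $h(\cdot)$ with values in $\Delta$ is *admissible* if it is locally absolutely continuous and $\dot h\in\mathcal D$ almost everywhere. Write $\theta(h)=(h_i)_{i\in\mathcal R_b}$. The set $\theta(\mathcal D)$ is a polytope even when $\mathcal D$ is unbounded. The case $\mathcal R_b=\emptyset$ is called *rate-free*.

Mozelli and Campos (2024) take $\mathcal R_b=\{1,\dots,r\}$ and $u=[K(h)+L(\dot h)]x$, with $K$ and $L$ linear in their arguments. The LMIs of their Theorem 3.2 involve a tuning scalar $\alpha$. They produce $P(h)=\sum h_iP_i>0$ such that

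$$P(v)+\mathrm{He}\big(P(h)[A(h)+B(h)K(h)+B(h)L(v)]\big)<0,\qquad h\in\Delta,\ v\in\mathcal D.\tag{2.3}$$

More generally, let $T(h)>0$, $S(h)$ and $U(h,v)$ be smooth, with $U$ linear in $v$. Suppose that, for some $\bar\lambda>0$,

$$\mathrm{He}\big(AT+BS+BU(h,v)\big)-\partial_vT+2\bar\lambda T\le0,\qquad h\in\Delta,\ v\in\mathcal D.\tag{2.4}$$

Differentiating $V=x'T(h)^{-1}x$ shows, as in Wu et al. (1996), that $\dot V\le-2\bar\lambda V$ under

$$u=[S(h)+U(h,\dot h)]\,T(h)^{-1}x.\tag{2.5}$$

Inequality (2.3) gives (2.4) with $T=P^{-1}$, $S=KT$ and $U=L(v)T$.

The new conditions will be compared with a much larger class of controllers. A *causal controller* assigns a locally integrable input to each initial state and admissible signal. For a given initial state, signals that agree on $[0,t]$ must receive inputs that agree almost everywhere on $[0,t]$. Nonlinearity, memory and the use of derivatives are all allowed.

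**Definition 2.1.** The model is *stabilizable with decay rate* $\bar\lambda>0$ if, for some constant $C$, a causal controller achieves $|x(t)|\le Ce^{-\bar\lambda t}|x(0)|$ for all initial states and admissible signals. It is so *with a margin* if, for some $\varepsilon>0$, the same holds for

$$\dot x=[A(h)+E]x+[B(h)+F]u.\tag{2.6}$$

Here $E(\cdot)$ and $F(\cdot)$ are arbitrary locally absolutely continuous signals of norm at most $\varepsilon$, which the controller observes together with $h$.

Two standard facts will be used.

**(F)** Let $f$ and $g\ge0$ be continuous on a compact set, with $f>0$ wherever $g=0$. Then $f+\rho g>0$ for all large $\rho$. This is the compactness argument behind Finsler's lemma.

**(P)** Let a set be defined by finitely many polynomial inequalities $g_j(z)\ge0$, one of which is $R^2-|z|^2\ge0$. Every polynomial that is positive on this set equals $\epsilon+s_0+\sum_js_jg_j$, with $\epsilon>0$ and sums of squares $s_j$ (Putinar, 1993).

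## 3. Main Results

Section 3.1 treats $h$ as an arbitrary admissible signal. Section 3.2 turns to memberships that depend on the state.

### 3.1. Base Conditions

The directions on which the input has no immediate effect form the compact set

$$\mathcal I=\{(h,\xi):\ h\in\Delta,\ |\xi|=1,\ B(h)'\xi=0\}.$$

Fix $\lambda\ge0$. Consider functions $W(h,\xi)$ that are smooth for $\xi\ne0$, satisfy $W(h,t\xi)=t^2W(h,\xi)$ for real $t$, and depend on $h$ only through $\theta(h)$. Such a function is a *certificate* if

$$w'\,\nabla^2W(h,\xi)\,w>0\qquad\text{for }(h,\xi)\in\mathcal I,\ (h,w)\in\mathcal I,\tag{3.1}$$

$$\xi'A(h)\nabla W-\partial_vW+2\lambda W<0\qquad\text{for }(h,\xi)\in\mathcal I,\ v\in\mathcal D.\tag{3.2}$$

Taking $w=\xi$ in (3.1) shows that $W>0$ on $\mathcal I$. Apart from (3.1), $W$ need not be positive or convex. In the rate-free case it does not depend on $h$ at all.

If (2.3) holds, then $W=\xi'P(h)^{-1}\xi$ is a certificate with $\lambda=0$. To see this, evaluate (2.3) at the vector $P(h)^{-1}\xi$. The next theorem therefore covers every model accepted by the earlier LMIs.

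**Theorem 3.1.** *If a certificate exists, then there are $\bar\lambda>\lambda$, a constant $C$ and a law*

$$u=u_0(h,x)+u_1(h,x)\,\dot h\tag{3.3}$$

*under which $|x(t)|\le Ce^{-\bar\lambda t}|x(0)|$ for every admissible signal. The maps $u_0,u_1$ are continuous, and they are Lipschitz and homogeneous of degree one in $x$. If $W=\xi'Q(h)\xi$, one may take, for suitable $\rho,\kappa>0$,*

$$u=[\rho B(\dot h)-\kappa B(h)]'\,[Q(h)+\rho B(h)B(h)']^{-1}x.\tag{3.4}$$

*Proof.* We first make $W$ convex without changing its value or gradient on $\mathcal I$. By (3.1) and (F), there is $\rho>0$ such that

$$W_1=W+\rho|B(h)'\xi|^2$$

has a positive definite Hessian on $\mathcal I$. By compactness and homogeneity, there is $\delta>0$ such that $\nabla^2W_1>0$ whenever $\xi\neq0$ and $|B(h)'\xi|\le\delta|\xi|$.

Let $W_2=\epsilon|\xi|^2+\rho_2|B(h)'\xi|^2$. Choose $\epsilon>0$ so small that $W_1>2W_2$ on $\mathcal I$. Then choose $\rho_2$ so large that $W_2>2W_1$ whenever $|B(h)'\xi|\ge\delta|\xi|>0$. Take a smooth convex function $\psi(s)$ that equals $\max(1,s)$ outside $[1/2,2]$, and set

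$$\widehat W=W_2\,\psi(W_1/W_2).$$

The right side is a convex function of $(W_1,W_2)$. With $s=W_1/W_2$, its partial derivatives are $\psi_s$ and $\psi-s\psi_s$. They are nonnegative and never vanish together. Moreover, $\psi_s\neq0$ only where $W_1>W_2/2$, and there $\nabla^2W_1>0$. Hence

$$\nabla^2\widehat W\ \ge\ \psi_s\nabla^2W_1+(\psi-s\psi_s)\nabla^2W_2>0\qquad(\xi\ne0).$$

Thus $\widehat W$ is strongly convex and homogeneous of degree two in $\xi$. It equals $W_1$ near $\mathcal I$.

Next we pass to the convex conjugate, as Goebel et al. (2006) do for linear differential inclusions:

$$V(h,x)=\max_\xi\,[2\xi'x-\widehat W(h,\xi)].$$

The maximizer $\xi=\xi(h,x)$ solves $2x=\nabla\widehat W(h,\xi)$. It is smooth for $x\ne0$ and homogeneous of degree one. The function $V$ lies between two positive multiples of $|x|^2$, and

$$V=\widehat W(h,\xi),\qquad \nabla_xV=2\xi,\qquad \partial_vV=-\partial_v\widehat W.$$

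Define

$$u_0=-\kappa B(h)'\xi,\qquad u_1v=\rho B(v)'\xi+\frac{\partial_v(\widehat W-W_1)}{2|B(h)'\xi|^2}\,B(h)'\xi.$$

The numerator vanishes near $\mathcal I$, where the last term is read as zero. Both maps are smooth for $x\neq0$ and homogeneous of degree one, hence Lipschitz in $x$. The closed loop therefore has unique global solutions.

By construction, $2\xi'B(h)u_1v=\partial_v\widehat W-\partial_vW$. Consequently, almost everywhere,

$$\dot V+2\lambda V=\xi'A(h)\nabla\widehat W-\partial_{\dot h}W+2\lambda\widehat W-2\kappa|B(h)'\xi|^2.\tag{3.5}$$

The unbounded rates have cancelled, since $\partial_{\dot h}W$ depends only on $\theta(\dot h)$. On $\mathcal I$, the right side of (3.5) is the left side of (3.2). Apply (F) on the compact set of all $(h,\xi,\theta(v))$ with $|\xi|=1$. For large $\kappa$, the right side of (3.5) is at most $-cV$ for some $c>0$. This proves the estimate with $\bar\lambda=\lambda+c/2$.

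If $W=\xi'Q(h)\xi$, then (F) gives $Q+\rho BB'>0$ on $\Delta$ for large $\rho$. We may then take $\widehat W=W_1$, which yields (3.4). ∎

To obtain finitely many LMIs, take

$$W=q(\theta,\xi)/|\xi|^{2d-2},\tag{3.6}$$

where $q$ is a form of degree $2d$ in $\xi$ whose coefficients are polynomials of degree at most $d$ in $\theta$. For $|\xi|=1$, the left sides of (3.1) and (3.2) are polynomials that depend linearly on $q$. Condition (3.2) needs to be checked only at the vertices of $\theta(\mathcal D)$.

Both conditions are posed on compact sets defined by polynomial constraints. Add a redundant ball constraint, and require the representation in (P) for each strict inequality, with a degree bound on the sums of squares. The result is a finite system of LMIs in $q$ and the Gram matrices. We call the family of these systems, over all degrees, the *hierarchy*.

**Theorem 3.2.** *For every model (2.1), every set (2.2) and every $\lambda\ge0$, the following are equivalent:*

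1. *the model is stabilizable with a margin and some decay rate $\bar\lambda>\lambda$;*
2. *a certificate exists;*
3. *some LMI system of the hierarchy is feasible.*

*Proof.* Clearly 3 implies 2. Conversely, approximate a certificate in the $C^2$ norm on $\theta(\Delta)\times\{|\xi|=1\}$ by a polynomial that is even in $\xi$. Multiplying its monomials by powers of $|\xi|^2$ gives a function of the form (3.6). The strict inequalities persist, and (P) gives 3.

Assume 2. Write $p=(h,E,F)$, and let $A_p,B_p$ be the matrices in (2.6). By compactness, (3.1) and (3.2) remain true with $A_p,B_p$ in place of $A(h),B(h)$ if $\varepsilon$ is small. The proof of Theorem 3.1 applies with the parameter $p$ in place of $h$, and gives 1.

It remains to derive 2 from 1. Parameter-dependent norms and smoothing by group averages are familiar from converse stability theorems (Wirth, 2005; Dayawansa and Martin, 1999). The additional point here is that, on the kernels, the norms do not depend on the fast parameters.

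*Step 1: a family of norms.* For the given controller, let

$$N(p,\xi)=\sup\ e^{\bar\lambda t}|\xi'x(t)|.$$

The supremum runs over $|x(0)|\le1$, $t\ge0$ and admissible signals with $p(t)=p$. This is a norm in $\xi$, and $|\xi|\le N(p,\xi)\le C|\xi|$.

Let $p(s)$, $0\le s\le\tau$, be admissible, and let $\xi(s)$ be a $C^1$ curve with $B_{p(s)}'\xi(s)=0$. Append $p(\cdot)$ to any signal that reaches $p(0)$ at a time $t$. By causality, $x(t)$ is unchanged. Moreover,

$$\frac{d}{ds}\,\xi(s)'x(t+s)=(\dot\xi+A_p'\xi)'x(t+s),\qquad e^{\bar\lambda t}|x(t+s)|\le C.$$

Integrating and taking the supremum gives

$$e^{-\bar\lambda\tau}N(p(\tau),\xi(\tau))\ \ge\ N(p(0),\xi(0))-C\int_0^\tau|\dot\xi+A_p'\xi|\,ds.\tag{3.7}$$

No bound on the input has been used.

*Step 2: removal of the fast parameters.* Suppose that $p$ and $\tilde p$ have the same $\theta$, and that $B_p'\xi=B_{\tilde p}'\xi=0$. The segment between them can be traversed at any speed. Since $B_p$ is affine in $p$, the vector $\xi$ stays in the kernel along the segment. Letting $\tau\to0$ in (3.7), in both directions, gives $N(p,\xi)=N(\tilde p,\xi)$.

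Call this common value $N_0(\theta,\xi)$, and set $N_0(\theta,\xi)=|\xi|$ if there is no such $p$. We abbreviate $N_0(\theta(h),\xi)$ to $N_0(h,\xi)$.

*Step 3: use of the margin.* Let $\eta$ range over a nonempty relatively open set whose closure lies in the relative interior of $\Delta$. Let $G$ range over the matrices with $\|G-I\|<\delta$, and put $h_\eta=(1-\delta)h+\delta\eta$. For small $\delta\in(0,1)$ and all $h\in\Delta$, the matrices

$$\tilde A=(G')^{-1}A(h)G',\qquad \tilde B=(G')^{-1}B(h)$$

are within $\varepsilon/2$ of $A(h_\eta)$ and $B(h_\eta)$. Since $\ker\tilde B'=G\ker B(h)'$, Step 2 shows that

$$\xi\mapsto N_0(h_\eta,G\xi)^2\quad\text{is convex on }\ker B(h)'.\tag{3.8}$$

Now fix $(h,\xi)\in\mathcal I$ and $v\in\mathcal D$. Consider the signal with memberships $(h+sv)_\eta$, state matrix $\tilde A$ and input matrix $(G')^{-1}e^{sA(h)}B(h)$. Its membership rate $(1-\delta)v$ belongs to $\mathcal D$. The signal is therefore admissible on a short interval that does not depend on $\eta$ or $G$.

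The curve $\xi(s)=Ge^{-sA(h)'}\xi$ annihilates this input matrix and solves $\dot\xi+\tilde A'\xi=0$. By (3.7), for small $\tau\ge0$,

$$N_0\big((h+\tau v)_\eta,\ Ge^{-\tau A(h)'}\xi\big)\ \ge\ e^{\bar\lambda\tau}N_0(h_\eta,G\xi).\tag{3.9}$$

*Step 4: smoothing.* Let $N_*$ be the upper semicontinuous envelope of $N_0$ on $\theta(\Delta)\times\mathbb R^n$. It is measurable and absolutely homogeneous, and it lies between $|\xi|$ and $C|\xi|$.

For $\xi\ne0$, the map $(\eta,G)\mapsto(\theta(h_\eta),G\xi)$ is continuous and open. Thus $N_*(h_\eta,G\xi)$ is also the envelope of $N_0(h_\eta,G\xi)$ in the variables $(\eta,G)$. Taking upper limits in these variables shows that (3.8) and (3.9) hold for $N_*$.

Choose a smooth probability density $\chi$ with compact support in the range of $(\eta,G)$, and put

$$W_0(h,\xi)=\iint N_*(h_\eta,G\xi)^2\,\chi(\eta,G)\,d\eta\,dG.$$

This function is defined for $h$ in a neighborhood of $\Delta$, and it depends on $h$ only through $\theta(h)$. It is homogeneous of degree two, and $W_0\ge(1-\delta)^2|\xi|^2$.

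To see that it is smooth near $\xi_0\neq0$, write $\xi=M(\xi)\xi_0$ with $M$ smooth and invertible. Using $h_\eta$ and $GM(\xi)$ as integration variables moves all dependence on $(h,\xi)$ into $\chi$ and a smooth Jacobian.

By (3.8), $W_0$ is convex on each kernel. Squaring and integrating (3.9), and then differentiating at $\tau=0$, gives

$$\partial_vW_0-\xi'A(h)\nabla W_0\ \ge\ 2\bar\lambda W_0\qquad\text{on }\mathcal I\times\mathcal D.$$

Since $\bar\lambda>\lambda$, the function $W_0+\epsilon|\xi|^2$ is a certificate for small $\epsilon>0$. ∎

**Remark 3.3.** The margin is automatic if the model is stabilized with decay rate $\bar\lambda>\lambda$ by a controller that satisfies $|u|\le\gamma|x|$. Choose $\lambda_1\in(\lambda,\bar\lambda)$ and $\tau$ with $2Ce^{-\bar\lambda\tau}\le e^{-\lambda_1\tau}$. On each interval $[j\tau,(j+1)\tau]$, apply to (2.6) the input that the nominal loop would generate from $x(j\tau)$. By Gronwall's inequality, the two states differ by $O(\varepsilon)|x(j\tau)|$. For small $\varepsilon$, the decay rate $\lambda_1$ is retained.

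The simplest certificate is a constant quadratic form, and it already gives something new.

**Corollary 3.4.** *Suppose that a symmetric matrix $Q$ and matrices $Y,S_1,\dots,S_r$ satisfy*

$$Q+\mathrm{He}(B_iY)>0,\qquad \mathrm{He}(A_iQ+B_iS_j+A_jQ+B_jS_i)<0\tag{3.10}$$

*for all $i\le j$. Then, for large $\rho$, the law*

$$u=\Big[\sum_jh_jS_j-\rho B(h)'A(h)'+\rho B(\dot h)'\Big]\,[Q+\rho B(h)B(h)']^{-1}x\tag{3.11}$$

*stabilizes (2.1) exponentially, uniformly over all locally absolutely continuous memberships.*

*Proof.* The first inequality makes $Q$ positive definite on each $\ker B(h)'$. By (F), $T=Q+\rho BB'>0$ for large $\rho$. Take $S=\sum h_jS_j-\rho B'A'$ and $U=\rho B(v)'$. Then

$$\mathrm{He}(AT+BS+BU)-\partial_vT=\sum_{i,j}h_ih_j\,\mathrm{He}(A_iQ+B_iS_j)<0.$$

The right side does not depend on $v$, so (2.4) holds in the rate-free case for some $\bar\lambda>0$. ∎

With $Y=0$, (3.10) is the classical quadratic PDC test. With $Y\neq0$, the matrix $Q$ may be indefinite.

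When the kernels are lines, (3.1) asks only for positivity. In the following cases, this reduces the whole problem to a test on the frozen models.

**Theorem 3.5.** *Let $\lambda\ge0$, and suppose that $\operatorname{rank}B(h)=n-1$ on $\Delta$. Suppose also that either*

*(a) $n=2$ and $m=1$, or*

*(b) the matrices $B_1,\dots,B_r$ lie on an affine line, as they do when $r=2$.*

*Then the following are equivalent:*

1. *the pair $(A(h)+\lambda I,B(h))$ is stabilizable for each fixed $h\in\Delta$;*
2. *the rate-free model is stabilizable with some decay rate $\bar\lambda>\lambda$;*
3. *a rate-free certificate exists;*
4. *the rate-free inequality (2.4) has a solution with $\bar\lambda>\lambda$.*

*Proof.* Each of 3 and 4 implies 2. Since constant signals are admissible, 2 implies 1. Assume 1.

The kernels form a point or an embedded arc in projective space. More precisely, $\ker B(h)'$ is spanned by a unit vector $\xi(\beta(h))$, where $\beta$ is smooth and $\xi(\cdot)$ embeds the interval $\beta(\Delta)$ in projective space. We check this in the two cases.

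- In case (a), the convex hull of the $B_i$ avoids zero. After a rotation, the second entry of $B(h)$ is positive, and $\beta$ is the ratio of the two entries.
- In case (b), write $B(h)=B^0+\beta(h)B^1$ with $\beta$ affine. If some nonzero vector annihilates both $B^0$ and $B^1$, the kernel is constant, and we parametrize it by a constant instead. Otherwise different values of $\beta$ give different kernels, and differentiating $B'\xi=0$ shows that $\xi_\beta\ne0$.

Fix a value of $\beta$ and put $\xi=\xi(\beta)$. The set

$$\{(A(h)+\lambda I)'\xi:\ h\in\Delta,\ B(h)'\xi=0\}$$

is compact and convex. By the Hautus test, it does not meet the ray $\{t\xi:t\ge0\}$. Separation gives a vector $y$ with $\xi'y\ge0$ and $\xi'(A(h)+\lambda I)y<0$ for all these $h$. A small perturbation makes $\xi'y>0$.

By compactness, the same $y$ works for nearby values of $\beta$. A partition of unity and a normalization give a smooth $y(\beta)$ with

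$$\xi'y=1,\qquad \xi'A(h)y<-\lambda\qquad\text{at }\beta=\beta(h),\ h\in\Delta.\tag{3.12}$$

Let $\omega=\exp\int y'\xi_\beta\,d\beta$ and $z=\omega y$. Differentiating $\xi'z=\omega$ gives $\xi'z_\beta=0$. Hence $\partial_vz$ lies in the range of $B(h)$. Set

$$T=zz'+BB',\qquad U(h,v)=B^+(\partial_vz)z'+B(v)',\qquad S=-\kappa B'.$$

Then $T>0$ and $\partial_vT=\mathrm{He}(BU)$. Also,

$$\xi'(A+\lambda I)T\xi=\omega^2(\xi'Ay+\lambda)<0.$$

By (F), statement 4 holds for large $\kappa$.

For statement 3, prescribe $W=\omega^2$ and $\nabla W=2\omega^2y$ along the arc. These data agree with Euler's identity, because $\xi'y=1$. They agree with differentiation along the arc, by the definition of $\omega$. A tubular neighborhood and a cutoff in projective space extend them to a smooth, even function $W(\xi)$, homogeneous of degree two. Condition (3.1) reduces to $W>0$ on the arc, and (3.2) is (3.12). ∎

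Evaluating (2.3) at $v=0$ gives statement 1 with $\lambda=0$. So, in these classes, feasibility of the earlier LMIs for any one choice of rate bounds implies that a single law (2.5) stabilizes the model at all rates.

#### 3.1.1. Examples

**The benchmark.** The first example of Mozelli and Campos has

$$A_1=\begin{bmatrix}3.6&-1.6\\6.2&-4.3\end{bmatrix},\quad A_2=\begin{bmatrix}-a&-1.6\\6.2&-4.3\end{bmatrix},\quad B_1=\begin{bmatrix}-0.45\\-3\end{bmatrix},\quad B_2=\begin{bmatrix}-b\\-3\end{bmatrix},$$

with $a\in[0,10]$ and $b\in[1,2]$. They report feasibility on part of this rectangle, under $|\dot h_i|\le1$.

Write $B(h)=-3[\beta\ \ 1]'$, so that $\beta\ge0.15$. The upper left entry of $A(h)$ is $3.6-\nu(3\beta-0.45)$, where $\nu=(3.6+a)/(b-0.45)\ge2.3$. Therefore

$$\begin{bmatrix}1&-\beta\end{bmatrix}A(h)\begin{bmatrix}\beta\\1\end{bmatrix}\le-13.1\beta^2+8.935\beta-1.6<0,$$

since the discriminant is negative. Every frozen pair is thus controllable. Theorem 3.5 stabilizes **the whole rectangle, with no rate bound and with any prescribed decay rate**.

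**A model that needs the derivative term.** Let

$$A_1=\begin{bmatrix}-2&0\\1&2\end{bmatrix},\quad A_2=\begin{bmatrix}2&1\\0&-2\end{bmatrix},\quad B_1=e_1,\quad B_2=e_2.\tag{3.13}$$

Exchanging the two coordinates exchanges the two rules. Take

$$Q=\begin{bmatrix}1&-3\\-3&1\end{bmatrix},\qquad Y=\begin{bmatrix}3&3\end{bmatrix},\qquad S_1=S_2=0.$$

Then

$$Q+\mathrm{He}(B_1Y)=\begin{bmatrix}7&0\\0&1\end{bmatrix}>0,\qquad \mathrm{He}(A_1Q)=\begin{bmatrix}-4&1\\1&-2\end{bmatrix}<0,$$

and the second rule follows by symmetry. So (3.10) holds. The matrix $Q+\rho BB'$ has positive diagonal and determinant $\rho(1+4h_1h_2)-8$. Hence (3.11) with $\rho=9$ stabilizes the model at all rates.

In contrast, *(2.3) has no solution once $\mathcal D$ contains $\pm\frac13(e_2-e_1)$.* Let

$$m_1=\min_{x_2=1}x'P_1x,\qquad m_2=\min_{x_1=1}x'P_2x.$$

The first minimizer $x=[t\ \ 1]'$ satisfies $P_1x=m_1e_2$, so $B_1'P_1x=0$. Evaluate (2.3) at this $x$, with $h=e_1$ and $v=\frac13(e_2-e_1)$. This gives $x'P_2x-m_1+6m_1(t+2)<0$, and so

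$$t^2m_2\le x'P_2x<-(6t+11)m_1<t^2m_1.$$

Thus $m_2<m_1$. By symmetry $m_1<m_2$, a contradiction.

Furthermore, *every causal controller with $|u|\le\gamma\|x\|_\infty$ fails at the rate bound $\phi=10(\gamma+3)$.* Start at $x=e_1$, and hold $h=e_2$ while $|x_2|<\frac32|x_1|$. Since $\dot x_1=2x_1+x_2$, the quantity $|x_1|$ grows at exponential rate at least $1/2$.

If this phase ends, with $|x_1|=c$ and $|x_2|=1.5c$, move $h$ linearly to $e_1$ in time $1/\phi$. Since $\|\dot x\|_\infty\le(\gamma+3)\|x\|_\infty$, each coordinate changes by at most $1.5c(e^{0.1}-1)<0.16c$. On arrival, $|x_2|>1.34c>|x_1|$, and the argument repeats with the coordinates exchanged. By causality, this defines an admissible signal, and along it the state is unbounded.

The gain must therefore grow at least linearly with the rate bound. The law (3.11) attains this order.

### 3.2. Local Conditions

Now let $h=h(x)$ be continuously differentiable, with Jacobian $J(x)$. Since $\dot h=J\dot x$ may contain $u$, a derivative law can define the input implicitly, and this equation has to be solvable.

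For the local statement we use the same data as Mozelli and Campos. The model holds on $\Upsilon=\{x:|x_k|\le\bar x_k,\ k=1,\dots,n\}$. On this set, the $i$-th row of $J$ lies in the convex hull of given rows $\zeta^i_j$. For positive $\phi_i$, write

$$\mathcal D_\phi=\{v:\mathbf 1'v=0,\ |v_i|\le\phi_i\ \text{for all }i\}.$$

**Theorem 3.6.**

*(a) Suppose that the model holds on $\mathbb R^n$, that $J(x)B(h(x))\equiv0$, and that a rate-free certificate exists. Then (3.3), with $\dot h=J(x)A(h)x$, is a continuous static feedback that makes the origin globally exponentially stable.*

*(b) Let $T,S,U$ satisfy (2.4), either in the rate-free case (set $\sigma=0$) or on $\mathcal D_\phi$ (set $\sigma=1$). Suppose that, for all $h\in\Delta$, all $v\in\mathcal D_\phi$ and all $i,j,k$,*

$$e_k'Te_k\le\bar x_k^2,\qquad \begin{bmatrix}T&Z'\\Z&\phi_i^2\end{bmatrix}\ge0,\quad\text{where } Z=\zeta^i_j\,[\sigma(AT+BS)+BU(h,v)].\tag{3.14}$$

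*Then (2.5) determines a unique continuous static feedback on*

$$\Omega=\{x\in\Upsilon:\ V(x)<1\},\qquad V(x)=x'T(h(x))^{-1}x.$$

*The set $\Omega$ is invariant, and $\dot V\le-2\bar\lambda V$ on it.*

*Proof.* In (a), $\dot h=JA(h)x$ for every input. Along any solution, $h(x(t))$ is continuously differentiable, so the estimate of Theorem 3.1 applies. It also rules out finite escape.

For (b), put $K=ST^{-1}$ and $L(v)=U(h,v)T^{-1}$. Fix $x\in\Omega$, and let $c=\sqrt{V(x)}<1$. By (3.14) and the Cauchy–Schwarz inequality, $|x_k|\le c\bar x_k$ and $|ZT^{-1}x|\le c\phi_i$. Since $\mathbf 1'J=0$, the affine map

$$\Phi(v)=J\,[\sigma(A+BK)+BL(v)]\,x$$

sends $\mathcal D_\phi$ into $c\mathcal D_\phi$. So does its linear part $\frac12[\Phi(v)-\Phi(-v)]=JBL(v)x$. This linear part is therefore a contraction for the norm on $\{\mathbf 1'v=0\}$ whose unit ball is $\mathcal D_\phi$.

Hence the loop equation

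$$\dot h=J\,[A+BK+BL(\dot h)]\,x$$

has a unique solution, which is continuous in $x$. If $\sigma=1$, this solution is the fixed point of $\Phi$, so it lies in $\mathcal D_\phi$. If $\sigma=0$, no bound on it is needed.

In both cases (2.4) gives $\dot V\le-2\bar\lambda V$. The sets $\{V\le c^2\}$ with $c<1$ are compact subsets of the interior of $\Upsilon$. Solutions therefore exist for all times and stay in $\Omega$. ∎

Part (b) with $\sigma=1$ contains Theorem 3.4 of Mozelli and Campos, up to the level set $V=1$. Their additional LMIs use scalars $\mu_i\in(0,1]$. They give the first inequality in (3.14) for $T=P^{-1}$. For $x'P(h)x\le1$ and $v\in\mathcal D_\phi$, they also give

$$\Big|\zeta^i_j\Big[A+BK+B\sum_{l\ne i}v_lL_l\Big]x\Big|\le\mu_i\phi_i,\qquad |\zeta^i_jBL_ix|\le1-\mu_i.$$

The triangle inequality yields the second inequality in (3.14). The tuning scalars $\alpha$ and $\mu_i$ are thus no longer needed.

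When $\sigma=0$, the common scale of the $\phi_i$ cancels as well, and the second inequality only ensures that the loop is solvable. For polynomial $T,S,U$ and fixed $\bar\lambda,\phi$, all these conditions are linear in the unknown coefficients.

#### 3.2.1. Example

Add the state equation $\dot x_3=-x_3$ to (3.13), and let $h_1=(1+\sin x_3)/2$. Then $JB\equiv0$, and the quadratic form with matrix $\operatorname{diag}(Q,1)$ is a rate-free certificate. Theorem 3.6(a) gives exponential stability on all of $\mathbb R^3$.

For the earlier design, the plane $x_3=0$ is invariant under every closed-loop matrix. Restricting (2.3) to this plane gives (2.3) for the model (3.13), so $\min(\phi_1,\phi_2)<1/3$. The rows of $J(0)$ are $\pm\frac12e_3'$, so the earlier local LMIs impose $|x_3|/2\le\phi_i$ on the estimated domain. That domain therefore lies in the slab $|x_3|<2/3$, for every choice of $\alpha$, $\mu_i$, $\phi_i$ and $\Upsilon$.

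## 4. Conclusions and Future Works

A control term linear in the membership derivatives can remove the need for rate bounds. Stabilization with a margin is possible exactly when there is a dual Lyapunov function that is strictly convex along the kernels of $B(h)'$, and an LMI hierarchy finds such a function whenever it exists. For the models of Theorem 3.5, a frozen-time test decides the question without any margin.

Several questions remain open. We do not know whether the margin can be dropped from Theorem 3.2 for general models and unbounded gains. We give no bound on the degrees needed in the hierarchy, and we have not tested it numerically. Finally, the laws use $\dot h$ exactly, and the effect of replacing it by an estimate deserves a separate study.
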